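# A k-hop Collaborate Game Model: Scouting Invitations and the Gap between Two and Three Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-hop Collaborate Game model of Guo and Wu, a company adaptively invites at most $b$ of the $n$ users of a social network. It earns revenue from the users reached within $k$ hops of those who accept. For $k\ge2$ this problem, Revenue Maximization under the Size Budget (RMSB), is not adaptive submodular, and its known guarantee is of order $1/n$ in the worst case. We ask what can be gained by *scouting*, that is, by inviting a user only to learn which of her friends to invite next.

Suppose that $k=2$ and every user accepts with probability at least a constant $\eta>0$. We give a polynomial-time policy that earns an $\Omega(1/\log^*n)$ fraction of the optimum, provided that $\eta=1$ or $b\ge23\eta^{-2}\log^*n$. For the remaining budgets the fraction is $2^{-O(\log^*n)}$. The bounds for $\eta=1/2$ also hold on average for independent uniform acceptance probabilities. We prove two lower bounds, which hold even if everybody accepts. For $k=2$, reaching this ratio can require $(1-o(1))\log^*n$ rounds of feedback. For each fixed $k\ge3$, no polynomial-time policy has ratio $(\log n)^{-c}$, for some absolute constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

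**Index Terms:** Collaborate Game model, revenue maximization, adaptive strategy, non-submodularity, approximation algorithm, hardness of approximation.

## 1 Introduction

Viral marketing promotes a product by recruiting a few users of a social network, who then recruit others. In the standard formulation [3], a cascade runs until it dies out. A user who has been reached is therefore worthless as a further seed.

The Collaborate Game model of Guo and Wu [1], [2] is different. An activity travels at most $k$ hops from its initiator, so inviting a participant restarts the hop count and can bring in new users. The company has already seen part of that participant's surroundings, so she may be worth much more than she was at the start. Thus adaptive submodularity fails for $k\ge2$.

Guo and Wu [2] studied the adaptive greedy policy, RMSBSolver, in this range. Under an extra hypothesis they obtained the ratio $1-e^{-1/\delta}$, where $\delta$ is proportional to the largest possible revenue of one activity. This $\delta$ can be of order $n$, and they asked for a better estimate of it.

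We treat the same phenomenon as a resource. A company may spend an invitation on a user of little value, just to inspect her friends. It may then pick one of them because *her* friends are worth inspecting, and so on. This raises the question of the present paper:

> How deep does such scouting need to go, and can it be planned efficiently?

The answer involves the iterated logarithm $\log^*n$, and it changes between two hops and three. Our contributions are the following.

1. For $k=2$ and acceptance probabilities at least a constant $\eta$, we design a polynomial-time policy, ScoutSolver. Its ratio is $\Omega(1/\log^*n)$ if $\eta=1$ or $b\ge23\eta^{-2}\log^*n$, and $2^{-O(\log^*n)}$ otherwise (Theorem 1). The graph, edge probabilities and revenue vector are arbitrary. The uniform acceptance probabilities assumed in [2] are covered on average (Corollary 1).
2. For $k=2$ and any fixed revenue vector, we construct trees with $s=(1-o(1))\log^*n$ on which $s$ rounds of invitations earn only an $O(2^{-s})$ fraction of the optimum (Theorem 2). So the scouting depth of our policy is asymptotically necessary.
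3. For every fixed $k\ge3$ and revenue vector, we rule out the ratio $(\log n)^{-c}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

**Organization:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the policy and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Kempe et al. [3] formulated influence maximization. Golovin and Krause [4] proved that adaptive greedy has ratio $1-1/e$ for adaptive monotone and adaptive submodular objectives. Guo and Wu [1], [2] showed that RMSB is NP-hard, and that this theory applies when $k\le1$ or all edges are certain. Their general bound uses the primal curvature of Smith et al. [5], and we know no better published guarantee for RMSB with $k\ge2$. The adaptive submodularity ratio of Fujii and Sakaue [6] is another tool for analyzing greedy. No analysis of greedy can give our ratio (Remark 1).

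Vaswani and Lakshmanan [7] observed that a time limit destroys adaptive submodularity. For untruncated cascades, Peng and Chen [8] obtained a constant ratio under myopic feedback, and de Azevedo and Hennebelle [9] bounded the adaptivity gap under full-adoption feedback.

The closest algorithmic work concerns adaptive seeding, introduced by Seeman and Singer [10]. There, a first stage of seeds makes their friends available to a second stage. We take from Badanidiyuru et al. [11] the idea of greedily concatenating small adaptive blocks. In our problem all users are available from the start, and the number of stages is not prescribed. We also use the principle that a cascade fluctuates little when no single user has much influence. Sadeh et al. [12] used it to bound the variance of step-limited influence. Our hardness proof starts from the PCP of Moshkovitz and Raz [13].

## 3 Problem and Preliminaries

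### 3.1 Model Recapitulation

The network is an undirected graph on a set $V$ of $n\ge2$ users. Each edge $\{u,v\}$ is *live* with probability $p_{uv}$. We put $p_{uv}=0$ for non-edges and $p_{vv}=1$. Each user $u$ is *willing* with probability $\theta_u$. These events are independent and are decided once. The revenue vector consists of positive integers $R_0\ge\dots\ge R_k$.

**Definition 1 (Collaborate Game [1], [2]).** An invited user accepts, and becomes an *initiator*, exactly when she is willing. A user whose distance from the set of initiators along live edges is $i\le k$ yields revenue $R_i$. She is *open* if $i\le k-1$. Open users pass the game on to their friends, so the company observes the edges at open users, and no other edges.

### 3.2 Problem Definition

**Problem 1 (RMSB [2]).** Given a budget $1\le b\le n$, find an adaptive policy $\pi$ that sends at most $b$ invitations and maximizes the expected revenue $f_{avg}(\pi)$.

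Let $\mathrm{OPT}$ be the optimal value. An *informed* policy is also told in advance who is willing. Let $\mathrm{OPT}^+\ge\mathrm{OPT}$ be the optimal value over informed policies.

Put $T_0=1$ and $T_{j+1}=2^{T_j}$. Then $\log^*n$ is the least $j$ with $T_j\ge n$.

### 3.3 A List Model for Two Hops

For $k=2$ we work in a model with more independence. Lemma 3 will transfer the results back.

**Definition 2 (List model).** Each user $u$ has an independent random list $\Gamma(u)\subseteq V\setminus\{u\}$, which contains each $v$ independently with probability $p_{uv}$. If $A$ is the set of initiators, the open users are
$$O(A)=A\cup\bigcup_{a\in A}\Gamma(a),$$
and the policy sees their lists. The objective is
$$F(A)=(R_0-R_1)|A|+(R_1-R_2)|O(A)|+R_2\sum_{v\in V}\min\Big\{1,\sum_{u\in O(A)}p_{uv}\Big\}.\tag{1}$$

For fixed lists, $F$ is a nonnegative combination of truncated coverage functions. Hence it is monotone and submodular. Also $R_0\le F(A)\le nR_0$ for $A\neq\emptyset$.

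## 4 Algorithm

Throughout Sections 4 and 5, $k=2$ and $\theta_u\ge\eta>0$ for all $u$. The policy knows $\eta$ but never reads $\boldsymbol\theta$. Its parameters are
$$r=\log^*n,\qquad d=\min\{b-1,r\},\qquad z_j=\frac{j+3}{\eta^2},\qquad \ell=\Big\lceil\frac{20r}{\eta^2}\Big\rceil,\qquad \tau_0=\frac{\eta^3R_0}{32b}.$$

### 4.1 Good Users and Leads

The policy runs in phases. At the start of a phase, let $A$ be the set of initiators and let $C$ be the set of users who have not rejected. We allow an initiator to be invited again, in which case she accepts and nothing changes.

Within a phase, probabilities are conditional on the earlier history. The lists are then still independent and have independent entries, with the lists already seen being constant. The users of $C$ are willing independently, each with probability at least $\eta$.

For $w\in C$, let $X(w)=F(A\cup\{w\})-F(A)$. This is a function of $\Gamma(w)$ alone. Fix a threshold $\tau>0$.

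**Definition 3 (Good users).** A user $w\in C$ is *$0$-good* if $X(w)\ge\tau$. Put
$$y(w)=\mathbb E\big[X(w)\mathbf 1\{X(w)\ge\tau\}\big]/\tau,$$
and let $q_0(w)$ be a nonnegative multiple of $1/n$ with
$$y(w)-2/n\le q_0(w)\le y(w).\tag{2}$$
For $j\ge0$ define
$$Z_j(w)=\sum_{u\in\Gamma(w)\cap C}q_j(u).$$
The user $w$ is *$(j+1)$-good* if $Z_j(w)\ge z_j$. Let $q_{j+1}(w)$ be the probability of this event, rounded down to a multiple of $1/n$.

Thus a $0$-good user is worth inviting for her revenue. A $(j+1)$-good user is worth inviting because this is likely to uncover a $j$-good user. Whether $w$ is $j$-good depends only on $\Gamma(w)$, so it is known once $w$ is open.

**Definition 4 (Lead).** Let $w\in C$ and $0\le i\le d$. The pair $(w,i)$ is a *lead of depth $i$* for $\tau$ if $q_i(w)\ge1/4$, or if $i\ge1$ and $\mathbb E[Z_{i-1}(w)]\ge1/4$.

### 4.2 The Policy

Ties are broken by a fixed order, and users are added to the set $S$ one at a time.

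**Algorithm 1: Follow$(w,i)$**

1. Invite $w$. Stop if she rejects or if $i=0$.
2. Put $w$, and then the users of $\Gamma(w)\cap C$, into $S$.
3. Repeat the following at most $\ell$ times.
   - Choose $u\in S$ and $1\le j<i$ such that $u$ is $j$-good and has not rejected. If there is no such pair, leave the loop.
   - Invite $u$. If she accepts, set $i\leftarrow j$ and add $\Gamma(u)\cap C$ to $S$.
4. If $S$ contains $0$-good users, invite the one who entered $S$ first, unless she has rejected.

**Algorithm 2: ScoutSolver**

Run $\max\{1,\lfloor b/(\ell+2)\rfloor\}$ phases, stopping if $b$ invitations have been sent. Each phase has two steps.

1. For each $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $\tau\le2nR_0$, compute $q_0,q_1,\dots,q_d$ in order, stopping at the first lead.
2. If some threshold has a lead, take the largest such threshold and run Follow on a lead of smallest depth for it.

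The running time is polynomial in the input size and $1/\eta$. Indeed, $0\le X(w)/\tau\le32nb/\eta^3$. By Hoeffding's inequality, polynomially many samples estimate every $y(w)$, for every threshold, within $1/(2n)$, with overall probability at least $1/2$. Subtracting $1/(2n)$, rounding down and truncating at zero then gives (2). Each $Z_j(w)$ that is needed is a sum of at most $n$ independent multiples of $1/n$, all below $1/4$. Its distribution is computed exactly by dynamic programming.

## 5 Theoretical Analysis

We show that a lead for $\tau$ yields a gain of order $\tau$. If there is no lead, we show that no policy can add more than order $b\tau$.

### 5.1 Related Conclusions

The first two lemmas collect standard probabilistic facts.

**Lemma 1.** Let $\xi_1,\dots,\xi_N$ be an adapted sequence with values in $\{0\}\cup[1,\infty)$. Let $\lambda_t$ be the mean of $\xi_t$ given the past, and let $\Lambda=\sum_t\lambda_t$. Let $\xi$ be the first nonzero $\xi_t$, or $0$ if there is none. Then

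(a) $\mathbb E[\xi]\ge\frac12\mathbb E[\min\{1,\Lambda\}]$.

If all $\xi_t\in\{0,1\}$, then also

(b) $\mathbb E[\xi]\le2\,\mathbb E[\min\{1,\Lambda\}]$, and

(c) $\Pr[\xi=0\text{ and }\Lambda\ge x]\le e^{-x}$.

*Proof.* We have
$$\mathbb E[\xi]=\mathbb E\sum_t\lambda_t\mathbf 1\{\xi_1=\dots=\xi_{t-1}=0\}\ge\mathbb E[\Lambda\mathbf 1\{\xi=0\}].$$
Adding $\mathbb E[\xi]\ge\Pr[\xi\ne0]$ gives (a). For (b), note that
$$\mathbb E[\xi]\le\Pr[\Lambda>1]+\mathbb E\sum_t\lambda_t\mathbf 1\{\lambda_1+\dots+\lambda_t\le1\},$$
and each term is at most $\mathbb E[\min\{1,\Lambda\}]$. For (c), the process $e^{\lambda_1+\dots+\lambda_t}\mathbf 1\{\xi_1=\dots=\xi_t=0\}$ is a supermartingale, because $(1-\lambda)e^\lambda\le1$. ∎

**Lemma 2.** Let $Z$ be a sum of independent variables in $[0,Q]$, where $0<Q\le1/4$ and $\mathbb E[Z]\le1/4$. For $z\ge2$,
$$\mathbb E[(Z-z)^+]\le\tfrac12\Pr[Z\ge z]\qquad\text{and}\qquad\Pr[Z\ge z]\le2^{-1/Q}.$$

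*Proof.* Reveal the summands in order. When the partial sum first reaches $z$, it exceeds $z$ by at most $1/4$. The remaining summands are independent of the past and have total mean at most $1/4$. This proves the first inequality. The second follows from the Chernoff bound $\Pr[Z\ge z]\le(e\,\mathbb E[Z]/z)^{z/Q}$. ∎

**Lemma 3.** A policy, informed or not, for either the two-hop model or the list model can be simulated in the other with polynomial overhead. If $A$ is its final set of initiators, then
$$\tfrac12\mathbb E[F(A)]\le f_{avg}\le2\,\mathbb E[F(A)].$$

*Proof.* We use deferred decisions. Open the users one at a time, each initiator before the friends she opens. Suppose that $u$ is being opened. If $v\neq u$ is not yet open, the edge $\{u,v\}$ is unobserved, and we identify the event that it is live with the event $v\in\Gamma(u)$. If $v$ is already open, we decide $v\in\Gamma(u)$ by an independent coin.

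Both models then have the correct law. The live neighbors of $u$ and the list $\Gamma(u)$ differ only in users opened before $u$. By induction, the open set is $O(A)$ in both models.

The true revenue is given by (1), with the last sum replaced by the number of users within two live hops of $A$. A user $v$ is one of these exactly when $v\in\Gamma(u)\cup\{u\}$ for some open $u$. When $u$ is opened, this event has conditional probability $p_{uv}$. Now apply Lemma 1(a) and (b) to each $v$. ∎

### 5.2 The Value of a Lead

**Lemma 4.** Assume (2), and let $(w,i)$ be a lead of smallest depth for $\tau$. A complete run of Follow$(w,i)$ increases $F$ by at least $\eta^3\tau/20$ in expectation. It sends at most $\ell+2$ invitations, and at most $i+1$ if nobody rejects.

*Proof.* The counts hold because each acceptance in the loop lowers the level $i$. If $i=0$, the expected gain is at least $\eta\tau y(w)\ge\eta\tau/4$. So let $i\ge1$, and condition on $w$ being willing.

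For the analysis, reveal the list and the willingness of each user when she enters $S$. These are independent of everything revealed earlier, and the revealed data determine who enters next. Let $\Lambda=\sum_{u\in S}q_0(u)$ for the final set $S$. We claim that
$$\mathbb E[\min\{1,\Lambda\}]\ge\eta/10.\tag{3}$$

Suppose first that $i=1$ and $\mathbb E[Z_0(w)]\ge1/4$. All values of $q_0$ are below $1/4$, since there is no lead of depth $0$. Hence
$$\min\{1,\Lambda\}\ge1-\prod_{u\in\Gamma(w)\cap C}(1-q_0(u)).$$
The right side has mean at least $1-e^{-1/4}>1/5$, which gives (3).

In the other cases, consider the loop without the cap $\ell$. Call its run *successful* if, for the final level $i'\ge1$, some $i'$-good user $v$ has $\Gamma(v)\cap C\subseteq S$. The run is successful whenever $w$ is $i$-good or some invitation in the loop is accepted.

- If $q_i(w)\ge1/4$, then $w$ is $i$-good with probability at least $1/4$.
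- If $i\ge2$ and $\mathbb E[Z_{i-1}(w)]\ge1/4$, then by independence $\Gamma(w)\cap C$ contains a willing $(i-1)$-good user with probability at least $1-e^{-\eta/4}\ge\eta/5$. The loop then cannot end without an acceptance.

So the run is successful with probability at least $\eta/5$.

Suppose a successful run ends at level $i'=j+1\ge2$. Then $\sum_{u\in S}q_j(u)\ge z_j$, but no user of $S$ is both willing and $j$-good. Each entering user $u$ has both properties with conditional probability at least $\eta q_j(u)$. By Lemma 1(c), the probability that this happens for some $j\geq1$ is at most
$$\sum_{j\ge1}e^{-\eta z_j}=\sum_{j\ge1}e^{-(j+3)/\eta}\le\eta\sum_{j\ge1}e^{-(j+3)}<\frac{\eta}{20}.$$
Here we used $e^{-x/\eta}\le\eta e^{-x}$ for $x\ge1$.

The uncapped loop has at most $r$ acceptances, so it sends at most $r/\eta$ invitations in expectation. By Markov's inequality, the cap changes the run with probability at most $\eta/20$. Thus, with probability at least $\eta/10$, the actual run is successful and ends at level $1$. In that event $\Lambda\ge z_0\ge1$, which proves (3).

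Let $u_0$ be the first $0$-good user in $S$, and put $X(u_0)=0$ if there is none. Apply Lemma 1(a) to the variables $X(u)\mathbf 1\{X(u)\ge\tau\}/\tau$, whose conditional means are $y(u)\ge q_0(u)$. By (3), $\mathbb E[X(u_0)]\ge\eta\tau/20$.

Given her list and all earlier data, $u_0$ is willing with probability at least $\eta$. In that case she ends as an initiator, and $F$ rises by at least $X(u_0)$. Removing the conditioning on $w$ costs one more factor $\eta$. ∎

### 5.3 The Absence of Leads

Let $\pi^*$ be an informed policy that maximizes the expected value of $F$. We may assume that it is deterministic and invites only willing users. Run it from scratch on the same realization as ScoutSolver, and let $A^*$ be its set of initiators.

**Lemma 5.** Assume (2). If there is no lead for $\tau$, then, conditionally on the history of ScoutSolver,
$$\mathbb E[F(A^*)]-F(A)\le16b\tau/\eta^2.$$

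*Proof.* Condition also on who is willing, which does not affect the lists. Let $a_1,a_2,\dots$ be the initiators of $\pi^*$ in order. There are at most $b$ of them, and all lie in $C$. Terms involving a nonexistent $a_t$ are omitted below. Put $O_t=O(\{a_1,\dots,a_t\})$ and
$$\mu_j=\mathbb E\sum_{u\in O_{b-1-j}\cap C}q_j(u),\qquad0\le j\le d.$$
Since there is no lead, $q_j(u)<1/4$ for $j\le d$, and $\mathbb E[Z_j(u)]<1/4$ for $j<d$.

*The last level vanishes.* If $d=b-1$, then $\mu_d=0$ because $O_0=\emptyset$. Otherwise $d=r$. Let $Q_j=\max_uq_j(u)$. If $Q_j=0$ then $Q_{j+1}=0$, and otherwise $Q_{j+1}\le2^{-1/Q_j}$ by Lemma 2. By induction $Q_j<1/T_j$, so $Q_r<1/n$. As $Q_r$ is a multiple of $1/n$, it is zero. In both cases $\mu_d=0$.

*A selection inequality.* Let $0\le j\le d$ and $t=b-j$. Suppose that $g(u)\ge0$ depends only on $\Gamma(u)$ and satisfies $\mathbb E[g(u)]\le q_j(u)+2/n$. The set $I=(O_{t-1}\cap C)\cup\{a_t\}$ contains $a_1,\dots,a_t$. The event $u\in I$ is independent of $\Gamma(u)$, because it is decided before $\pi^*$ sees that list. Therefore
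$$\mathbb E\sum_{h\le b-j}g(a_h)\le\mathbb E\sum_{u\in I}\Big(q_j(u)+\frac2n\Big)\le\mu_j+3.\tag{4}$$

*The recursion.* Let $j<d$. Every user of $O_{b-1-j}$ is one of the first $b-1-j$ initiators or lies in the list of one of them. Hence
$$\mu_j\le\mathbb E\sum_{h\le b-1-j}\big(q_j(a_h)+Z_j(a_h)\big)\le b\Big(z_j+\frac14\Big)+\mathbb E\sum_{h\le b-1-j}(Z_j(a_h)-z_j)^+.$$
By Lemma 2, the function $g(u)=2(Z_j(u)-z_j)^+$ has mean at most $q_{j+1}(u)+1/n$. Inequality (4) at level $j+1$ gives
$$\mu_j\le b\Big(z_j+\frac14\Big)+\frac{\mu_{j+1}+3}{2}\le b(z_j+2)+\frac{\mu_{j+1}}2.$$
Consequently
$$\mu_0\le b\sum_{j\ge0}2^{-j}(z_j+2)=b\,(8/\eta^2+4).$$

Finally, monotonicity and submodularity give $F(A^*)-F(A)\le\sum_hX(a_h)$ in every realization. Apply (4) at level $0$ with $g(u)=X(u)\mathbf 1\{X(u)\ge\tau\}/\tau$. This yields
$$\mathbb E\sum_hX(a_h)\le\tau(b+\mu_0+3)\le16b\tau/\eta^2.\qquad∎$$

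### 5.4 Approximation Ratio

**Theorem 1.** Let $k=2$ and $\theta_u\ge\eta>0$ for all $u$. ScoutSolver is a randomized policy $\pi$ that runs in time polynomial in the input size and $1/\eta$. If $b\ge23\eta^{-2}\log^*n$, then
$$f_{avg}(\pi)\ge10^{-6}\,\frac{\eta^7}{\log^*n}\,\mathrm{OPT}^+.$$
For every budget $b$,
$$f_{avg}(\pi)\ge10^{-6}\,\frac{\eta^{8+\log^*n}}{\log^*n}\,\mathrm{OPT}^+.$$

*Proof.* Let $B$ be the unconditional mean of $F(A^*)$. Then $B\ge\eta R_0$, and $B\ge\mathrm{OPT}^+/2$ by Lemma 3. At the start of a phase, put
$$D=\mathbb E[F(A^*)\mid\text{history}]-F(A).$$

With probability at least $1/2$, all estimates of the phase satisfy (2). Suppose they do. If no threshold has a lead, Lemma 5 for $\tau_0$ gives $D\le\eta R_0/2\le B/2$.

Otherwise let $\tau$ be the chosen threshold. The largest threshold tried exceeds $nR_0$, so it has no lead. Hence $2\tau$ was tried and has no lead, and Lemma 5 gives $\tau\ge\eta^2D/(32b)$.

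Gains are never negative. So by Lemma 4, the expected gain of a complete phase is in all cases at least
$$\gamma\,(D-B/2),\qquad\text{where }\gamma=\frac{\eta^5}{1280\,b}.\tag{5}$$

Note that $\ell+2\le23r/\eta^2$. Suppose first that $b\ge\ell+2$. The policy then completes $P\ge b/(2\ell+4)$ phases. Let $G_t$ be the expected value of $F$ after $t$ phases. By (5), $G_{t+1}-G_t\ge\gamma(B/2-G_t)$. Since $\gamma P\le1$,
$$G_P\ge\frac B2\big(1-e^{-\gamma P}\big)\ge\frac{\gamma PB}4.$$
Lemma 3 gives $f_{avg}(\pi)\ge\gamma P\,\mathrm{OPT}^+/16$. Also $\gamma P\ge\eta^7/(58880\,r)$. This proves both inequalities when $b\ge\ell+2$.

Suppose now that $b<\ell+2$, so there is one phase. Its lead is chosen before any invitation is sent. If everybody were willing, Follow would finish within $d+1\le b$ invitations, and Lemma 4 would apply to that run. Given the lists, the users invited in that run are all willing with probability at least $\eta^{r+1}$. The actual run then coincides with it.

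Thus the expected final value of $F$ is at least $\eta^{r+1}\gamma B/2$. Since $\gamma\ge\eta^7/(29440\,r)$, Lemma 3 gives the second inequality. ∎

**Corollary 1.** Let $k=2$, and let the $\theta_u$ be independent and uniform in $[0,1]$. Run ScoutSolver with $\eta=1/2$. Then $\mathbb E_{\boldsymbol\theta}[f_{avg}]/\mathbb E_{\boldsymbol\theta}[\mathrm{OPT}]$ is $\Omega(1/\log^*n)$ for $b\ge92\log^*n$, and is at least $2^{-O(\log^*n)}$ for every $b$. The optimal policy may depend on $\boldsymbol\theta$.

*Proof.* After averaging over $\boldsymbol\theta$, users are willing independently with probability $1/2$. ScoutSolver does not read $\boldsymbol\theta$, and an informed policy gains nothing by reading it. So the averages of $f_{avg}$ and $\mathrm{OPT}^+$ equal their values for $\theta_u\equiv1/2$. Apply Theorem 1. ∎

## 6 Lower Bounds

### 6.1 Deep Scouting Is Necessary

An *$s$-round policy* sends its invitations in $s$ batches and observes feedback only between batches.

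For integers $s\ge1$ and $t\ge2$, we define a rooted tree $H(s,t)$ in which everybody is willing. Put $K_s=t$ and $K_{i-1}=sK_i^{K_i}$.

- Each user at depth $i\le s$ has $K_i$ children.
- The edges at the root are certain. For $1\le i\le s$, the edges from depth $i$ to depth $i+1$ have probability $1/K_i$.
- The users at depth $s+1$ are *hubs*. Each hub has $M$ leaves attached by certain edges, where $M$ is the number of non-leaves.

**Lemma 6.** Let $k=2$. On $H(s,t)$, some policy with $s+1$ invitations earns at least $tMR_2/2$ in expectation. Every $s$-round policy with $b$ invitations earns at most $3b2^sMR_0$ in expectation.

*Proof.* Call a user *full* if all edges to her children are live. Invite the root, then a full child of the root, and so on down to depth $s$. Each invitation opens all children of the invited user. At depth $i$, none of these $K_{i-1}$ children is full with probability at most $\exp(-K_{i-1}K_i^{-K_i})=e^{-s}$. So the descent succeeds with probability at least $1-se^{-s}>1/2$. It then reaches $tM$ leaves.

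Now consider an $s$-round policy. Open the users one at a time, starting each round with its initiators. For a user $a$ at depth between $1$ and $s$, let $\zeta(a)$ count the live edges from $a$ to children who are not open when $a$ is opened. Given everything observed before $a$ is opened, $\zeta(a)$ has mean at most $1$.

Let $D_i$ be the set of non-leaves of depth greater than $i$ that are open after round $i$. At most $2b$ users are initiators of round $i$ or parents of them. Every other user of $D_i\setminus D_{i-1}$ is counted in $\zeta(a)$ for some initiator $a$ of round $i$ of depth at least $i$.

Such an $a$ either lies in $D_{i-1}$ or is an initiator first opened in round $i$. Membership in these two classes is known at the moment a user is opened. So the sum of $\zeta$ over them has mean at most $\mathbb E|D_{i-1}|+b$, and
$$\mathbb E|D_i|\le2\,\mathbb E|D_{i-1}|+3b.$$
Hence $\mathbb E|D_s|\le3b(2^s-1)$. A leaf participates only if its hub is open, and all open hubs lie in $D_s$. The expected revenue is therefore at most $MR_0(1+\mathbb E|D_s|)\le3b2^sMR_0$. ∎

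**Theorem 2.** Let $k=2$ and fix the revenue vector. For every $s\ge2$ there is a tree instance with $\theta_u\equiv1$, $b=s+1$ and $\log^*n=s+O(\log^*s)$, on which every $s$-round policy earns at most $6(R_0/R_2)2^{-s}\,\mathrm{OPT}$.

*Proof.* Take $H(s,8^s)$. The ratio follows from Lemma 6 and $s+1\le2^s$. Since $K_{i-1}\ge2^{K_i}$, we have $\log^*n\ge s$. Since $K_{i-1}^3\le2^{K_i^3}$ and $n\le2^{K_0^3}$, we have $\log^*n\le s+1+\log^*(8^{3s})$. ∎

**Remark 1.** Add to $H(1,t)$ two disjoint cliques of $7MR_0$ willing users with certain edges, and let $b=2$. By Lemma 6, a first invitation in the tree earns at most $6MR_0$. So RMSBSolver takes the two cliques. For a fixed revenue vector it earns $O(M)$, while $\mathrm{OPT}=\Omega(tM)$ and $n=t^{O(t)}$. Its ratio on this instance is $O(\log\log n/\log n)$.

### 6.2 Three or More Hops

With three hops, several scouts can each reveal one part of a user's neighborhood. Choosing scouts whose observations fit together encodes Label Cover.

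A Label Cover instance consists of a bipartite graph $(U,W,E)$, an alphabet $\Sigma$, and maps $\rho_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\sigma$ *satisfies* $e=(u,w)$ if $\rho_e(\sigma(u))=\sigma(w)$. A set of vertex–label pairs *covers* $e$ if it contains both $(u,\alpha)$ and $(w,\rho_e(\alpha))$ for some $\alpha$.

**Lemma 7 (Moshkovitz and Raz [13]; see [14, Theorem 10]).** For every $\nu=\nu(N)>0$, 3SAT on $N$ variables reduces to biregular Label Cover with $N^{1+o(1)}\mathrm{poly}(1/\nu)$ vertices and edges and with $|\Sigma|=2^{\mathrm{poly}(1/\nu)}$. The reduction takes time polynomial in $N$, $1/\nu$ and $|\Sigma|$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\nu$ fraction.

Standard list-decoding and sampling arguments give the sparse form that we need.

**Lemma 8.** There is a constant $c_0>0$ such that the following holds for large $N$ and $\varepsilon=(\log N)^{-c_0}$. A randomized polynomial-time reduction maps 3SAT on $N$ variables to Label Cover, with parallel edges allowed. Here $|U|=|W|=m$, every $u\in U$ has the same degree $t\ge1/\varepsilon$, and $t^t,|\Sigma|\le N$. Moreover:

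- If the formula is satisfiable, some labeling satisfies all edges.
- Otherwise, with probability at least $0.8$, every set of at most $2m$ pairs covers at most $4\varepsilon mt$ edges.

*Proof.* Apply Lemma 7 with $\nu=\varepsilon^3$. Replace each left vertex by $|W|$ copies and each right vertex by $|U|$ copies, and join all copies of adjacent vertices. The graph is now regular, with the same number $m$ of vertices on each side. Its optimal value is unchanged, as one sees by choosing a random copy of every vertex.

Suppose the formula is unsatisfiable, and fix a set of at most $2m$ pairs. At most $2\varepsilon m$ vertices have more than $1/\varepsilon$ labels in it. These vertices meet at most a $2\varepsilon$ fraction of the edges. Give each other vertex a random one of its labels, if it has any. Every remaining covered edge is then satisfied with probability at least $\varepsilon^2$, so such edges form at most an $\varepsilon$ fraction. In total, the set covers at most a $3\varepsilon$ fraction.

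Let each $u\in U$ sample $t=\lceil2\varepsilon^{-2}\ln(e|\Sigma|)\rceil$ of its edges independently, and keep only these. By Hoeffding's inequality, the fixed set covers more than $4\varepsilon mt$ of them with probability at most $e^{-2\varepsilon^2mt}\le(e|\Sigma|)^{-4m}$. There are at most $(e|\Sigma|)^{2m}$ sets, so the total failure probability is at most $e^{-2}<0.2$.

Finally $t=\mathrm{poly}(1/\varepsilon)$, so $t\le\sqrt{\log N}$ if $c_0$ is small. Then $t^t\le N$ and $|\Sigma|\le e^t\le N$. ∎

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $k\ge3$ and a revenue vector. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy earns $(\log n)^{-c}\,\mathrm{OPT}$ on all sufficiently large RMSB instances with $\theta_u\equiv1$. The same holds for the averages over independent uniform $\theta_u$.

*Proof.* Start from the instance of Lemma 8.

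*Construction.* Create a *scout* for each pair $(w,\beta)\in W\times\Sigma$, and a *crowd* $L_e$ of $M$ users for each $e\in E$. For each $(u,\alpha)\in U\times\Sigma$, create $t^t$ *gadgets* of type $(u,\alpha)$. A gadget has a *center* $x_0$, and one *arm* for each edge $e=(u,w)$. The arm consists of:

- a user $x_e$, joined to $x_0$ by an edge of probability $1/t$;
- a path of $k-1$ edges from $x_e$ to the scout $(w,\rho_e(\alpha))$;
- a path of $k-2$ edges from $x_e$ to a user who is adjacent to all of $L_e$.

All edges other than the $\{x_0,x_e\}$ are certain. Scouts and crowds are shared and do not count as parts of arms or gadgets. All other users of a gadget are new. Let $M$ be the number of users outside the crowds, and let $b=2m$. Then $n=\mathrm{poly}(N)$.

The path lengths give two facts.

(i) An initiator outside a gadget reveals its edge $\{x_0,x_e\}$ only if she is the scout of that arm or belongs to $L_e$. Indeed, a path can enter the gadget only from a scout or a crowd. It then needs $k-1$ steps to reach the user $x_e$ of the arm it entered.

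(ii) An initiator reaches $L_e$ only if she belongs to $L_e$, lies on an arm for $e$, or is a center whose edge $\{x_0,x_e\}$ is live. Here we use $k\ge3$, which puts scouts at distance at least $2k-2>k$ from every crowd. In particular, a user who is not a center reaches at most one crowd.

*Satisfiable formulas.* Let $\sigma$ satisfy all edges, and invite the $m$ scouts $(w,\sigma(w))$. In each gadget of type $(u,\sigma(u))$, this reveals the random edge of every arm whose scout accepted. With probability at least $1-(1-t^{-t})^{t^t}>1/2$, some gadget of this type has all these edges live. For each $u$, invite the center of such a gadget if there is one.

Under either assumption on $\boldsymbol\theta$, these invitations are accepted independently with probability at least $1/2$. So each crowd is reached with probability at least $1/8$. The expected revenue is at least $mtMR_k/8$.

*Unsatisfiable formulas.* Assume the covering bound of Lemma 8, and consider any policy and any $\boldsymbol\theta$. A gadget is *touched* when one of its users first becomes an initiator. Call a random edge of the gadget *lucky* if it is live and was unrevealed until then. A gadget has at most one lucky edge in expectation, given the history up to the moment it is touched. So there are at most $b$ lucky edges in expectation.

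By (ii), at most $b$ crowds are reached by initiators who are not centers. At most $b$ crowds in expectation are reached by centers through lucky edges.

Any other reached crowd $L_e$, with $e=(u,w)$, is reached by a center of some type $(u,\alpha)$ whose edge $\{x_0,x_e\}$ was revealed from outside the gadget. No member of $L_e$ is an initiator. So by (i), the scout $(w,\rho_e(\alpha))$ is one. Thus $e$ is covered by the pairs of the invited centers and scouts, and there are at most $2m$ such pairs. Adding the $M$ users outside the crowds, the expected revenue is at most
$$(4m+4\varepsilon mt+1)MR_0\le9\varepsilon mtMR_0.$$

*The gap.* Put $c=c_0/2$. For large $N$ we have $(\log n)^{-c}\ge144\varepsilon R_0/R_k$. A policy with ratio $(\log n)^{-c}$ therefore earns at least $18\varepsilon mtMR_0$ in the satisfiable case, twice the bound for the unsatisfiable case. Revenue lies in $[0,nR_0]$, so polynomially many simulations of the policy distinguish the two cases. This would put 3SAT in BPP. ∎

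## 7 Conclusion

When acceptance probabilities are bounded below or uniformly random, the size-budget problem behaves very differently at two hops and at three. At two hops, a chain of about $\log^*n$ scouting invitations can be planned efficiently, and chains of that depth are sometimes needed. The resulting policy loses a factor $O(\log^*n)$, or $2^{O(\log^*n)}$ when users may reject and the budget is very small. At three or more hops, every efficient policy loses a power of $\log n$ in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These results are asymptotic, and we have neither optimized the constants nor run experiments. Theorem 2 concerns the depth of scouting and does not exclude a constant ratio at two hops. Whether such a ratio is possible remains open, as does the two-hop problem with arbitrarily small acceptance probabilities.
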